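\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\floorth}{\underline{\theta}}

\begin{document}

\title{Preventing Model Collapse: A Short Proof\\
of the Fisher-Rao Bound by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generative model that is retrained on its own output can lose track of the
distribution it was meant to learn. Marchi, Silvestre, Gharesifard, and Tabuada
recently proved that a large enough share of human data prevents this: the
training dynamics then converge exponentially to an explicit Fisher-Rao ball
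around an equilibrium.

We give a short, self-contained proof of their theorem. The dynamics move the
state straight toward a target point, and the squared Hellinger distance is
convex, so it suffices to estimate how far the target is from the equilibrium.
This one estimate yields the theorem with a weaker requirement on the data
ratio, a smaller ball, and a faster rate.
\end{abstract}

\section{Introduction}

Text written by Large Language Models increasingly ends up in the corpora on
which their successors are trained. Such feedback can degrade the learned
distribution from one generation to the next, an effect known as \emph{model
collapse}~\cite{shumailov}. Keeping real data in the loop is the most direct
remedy, and it has been analyzed in a range of statistical
models~\cite{gerstgrasser,seddik,bakshi,turgeman}.

A dynamical-systems account of collapse under temperature sampling was given
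in~\cite{heat}. Human data were added to this model in~\cite{euclid}, with
guarantees in the Euclidean norm. Since that norm separates distributions poorly
in high dimension, Marchi, Silvestre, Gharesifard, and
Tabuada~\cite[Theorem~1]{source} established a guarantee in the Fisher-Rao
distance. Their proof, the only one we know of, differentiates the
Kullback-Leibler (KL) divergence along trajectories and bounds three terms
separately. It needs the Hessian of the log-sum-exp function, a comparison of
the KL divergence with a weighted norm of log-ratios, a scalar inequality proved
by cases to support that comparison, and a tuned Young inequality. How much of
this does the theorem require?

We show that all four tools can be dropped. The dynamics have the form
$\dot\theta=(1+\mu)(y-\theta)$, where $\mu$ is the data ratio and $y$ is a
moving target. Every differentiable convex function $V$ therefore satisfies
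$\dot V\le(1+\mu)(V(y)-V(\theta))$, and its gradient never has to be computed or
estimated. When $V$ is the squared Hellinger distance to the equilibrium, $V(y)$
can be bounded in a few lines.

The ingredients have known origins. This use of convexity is familiar from the
Frank-Wolfe method~\cite{fw} and from best-response dynamics~\cite{hs}. We
control the temperature function by bounding its numerator and denominator
separately, as in the privacy proof for the exponential mechanism~\cite{mt}.
From~\cite{source} we keep the lower bound on the entries of a trajectory and
the use of two standard inequalities between distances. All of these are proved
below.

\section{Notation and Preliminaries}

\subsection{Notation}

Let $\Delta^n$ be the set of probability vectors in $\R^n$. We take $n\ge2$,
since $\Delta^1$ is a single point. Square roots of vectors are taken entry by
entry, and $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ are the usual norms and
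inner product. The (unnormalized) Hellinger distance between nonnegative vectors
is:
\[
h(\theta,\vartheta)=\big\|\sqrt\theta-\sqrt\vartheta\big\|_2 .
\]
For $\theta,\vartheta\in\Delta^n$ with positive entries, the Fisher-Rao
distance, normalized as in~\cite{source}, and the KL divergence are:
\begin{align*}
d_{\FR}(\theta,\vartheta)&=\arccos\big\langle\sqrt\theta,\sqrt\vartheta\big\rangle,\\
D_{\KL}(\theta\|\vartheta)&=\textstyle\sum_i\theta_i\log(\theta_i/\vartheta_i).
\end{align*}
They obey the standard inequalities:
\begin{equation}\label{eq:standard}
d_{\FR}\le\tfrac{\pi}{2}\,h,\qquad h^2\le D_{\KL}.
\end{equation}
The first compares an arc of the unit sphere with its chord:
$h=2\sin(d_{\FR}/2)\ge\frac2\pi d_{\FR}$. The second (see
also~\cite[Lemma~2.4]{tsybakov}) follows from $-\log u\ge1-u$ at
$u=\sqrt{\vartheta_i/\theta_i}$:
\[
D_{\KL}(\theta\|\vartheta)
\ge2\sum_i\theta_i\Big(1-\sqrt{\vartheta_i/\theta_i}\Big)
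=h(\theta,\vartheta)^2 .
\]

\subsection{Generative Models}

Following~\cite{heat,source}, a model with $n$ possible outputs is represented
by a vector $\theta\in\Delta^n$. When sampled at temperature $T>0$, it returns
output $i$ with probability:
\begin{equation}\label{eq:tau}
\tau_i(\theta)=\frac{\theta_i^{1/T}}{\sum_{j=1}^n\theta_j^{1/T}} .
\end{equation}

\subsection{Iterative Training}

Before each retraining, the dataset is enlarged with synthetic samples from
$\tau(\theta)$ and with $\mu>0$ times as many samples from a fixed human
distribution $\theta_0\in\Delta^n$. The continuous-time description of this
process studied in~\cite{euclid,source} is:
\begin{equation}\label{eq:ode}
\dot\theta=\tau(\theta)-\theta+\mu(\theta_0-\theta)+\varepsilon(t),
\end{equation}
where $\varepsilon$ accounts for training error. As in~\cite{source}, solutions
are assumed to remain in $\Delta^n$. The initial state $\theta(0)\in\Delta^n$ is
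arbitrary and unrelated to $\theta_0$. Solutions need only be locally absolutely
continuous, in which case relations involving time derivatives hold almost
everywhere.

\section{Main Result}

We work under the two standing assumptions of~\cite{source}.

\begin{assumption}\label{ass:bounds}
We have $\delta:=\min_i\theta_{0,i}>0$, and $\|\varepsilon(t)\|_\infty\le\eta$
for some constant $\eta\ge0$ and all $t\ge0$.
\end{assumption}

\begin{assumption}\label{ass:eq}
The unperturbed system has an equilibrium $\theta_e\in\Delta^n$, that is:
\begin{equation}\label{eq:eq}
\theta_e=\frac{\tau(\theta_e)+\mu\theta_0}{1+\mu}.
\end{equation}
\end{assumption}

Our bound is expressed through a waiting time, a floor on the probabilities, and
a radius.

\begin{definition}
For $\kappa\in(0,1)$ and $\mu\delta>\eta$, set
$t_\kappa=\frac{1}{1+\mu}\log\frac1{1-\kappa}$ and:
\[
\floorth=\frac{\kappa(\mu\delta-\eta)}{1+\mu},
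\qquad
R=\frac{\eta\sqrt n}{(1+\mu)\sqrt{\floorth}} .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:bounds}-\ref{ass:eq} hold, and let $\kappa\in(0,1)$
satisfy:
\begin{equation}\label{eq:threshold}
T\kappa(\mu\delta-\eta)\ge4 .
\end{equation}
Then, with $\lambda=(1+\mu)/2$, for every solution of~\eqref{eq:ode} and all
$t\ge t_\kappa$:
\begin{equation}\label{eq:main}
d_{\FR}(\theta(t),\theta_e)
\le\frac\pi2\sqrt{e^{-\lambda(t-t_\kappa)}D_{\KL}(\theta(t_\kappa)\|\theta_e)}
+\frac\pi2R .
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:proof}. We first check that
Theorem~\ref{thm:main} contains the theorem of~\cite{source} at full strength.

\begin{proposition}[{\cite[Theorem~1]{source}}]\label{prop:source}
Let Assumptions~\ref{ass:bounds}-\ref{ass:eq} hold, with $\mu\delta>\eta$ and
$\kappa\in(0,1)$.\footnote{The statement in~\cite{source} also lists $\kappa=0$,
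but no finite $\mu$ meets~\eqref{eq:old-threshold} in that case.} Write
$\eta_{\FR}=1/(T\min_i\theta_{e,i})$ and assume:
\begin{equation}\label{eq:old-threshold}
\mu\ge\max\left\{\frac{1+T\eta_{\FR}\kappa}{T\delta\kappa},\
\frac{\eta+2\eta_{\FR}/\kappa}{\delta}\right\}.
\end{equation}
Then there is $\lambda>0$ such that, for every solution and all $t\ge t_\kappa$,
inequality~\eqref{eq:main} holds with $\frac\pi2R$ replaced by:
\[
\epsilon_{\FR}
=\frac{\pi\eta\sqrt{n\max_i\theta_{e,i}}}{\sqrt2\,\kappa(\mu\delta-\eta)(1-\rho)},
\qquad
\rho:=\frac{2\eta_{\FR}\max_i\theta_{e,i}}{\kappa(\mu\delta-\eta)} .
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:eq}, every entry of $\theta_e$ is at least $\floorth>0$, so
$\floorth\le\max_i\theta_{e,i}<1$. The second term in~\eqref{eq:old-threshold}
gives $\kappa(\mu\delta-\eta)\ge2\eta_{\FR}$. Hence $0<\rho<1$ and:
\[
T\kappa(\mu\delta-\eta)\ge\frac{2}{\min_i\theta_{e,i}}\ge2n\ge4 .
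\]
Thus Theorem~\ref{thm:main} applies, and its radius satisfies:
\[
\frac\pi2R=\frac{\pi\eta\sqrt{n\floorth}}{2\kappa(\mu\delta-\eta)}
\le\epsilon_{\FR}. \qedhere
\]
\end{proof}

The rate obtained in the proof in~\cite{source} is $(1-\rho)(1+\mu)/2$, so
Theorem~\ref{thm:main} improves the rate along with the threshold and the
radius. To see the effect of the dimension, fix $T$, $\kappa$, and $\eta>0$, and
let $\delta\sim n^{-\beta_0}$ and $\mu\sim cn^p$ with $\beta_0>1$ and $c>0$. For
every $p>\beta_0$, condition~\eqref{eq:threshold} holds for large $n$, and
$R\sim\eta\mu^{-1}\sqrt{n/(\kappa\delta)}$ has order $n^{(1+\beta_0)/2-p}$. The
corresponding estimate in~\cite{source} has order $n^{1/2+\beta_0-p}$ and is
derived for $p>2\beta_0$.

\section{Proof of the main result}\label{sec:proof}

Given a solution $\theta$, we rewrite~\eqref{eq:ode} as motion toward a
target~$y$:
\begin{equation}\label{eq:target}
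\dot\theta=(1+\mu)(y-\theta),\qquad
y:=\frac{\tau(\theta)+\mu\theta_0+\varepsilon}{1+\mu}.
\end{equation}
Two short lemmas prepare the estimate of $h(y,\theta_e)$. The first says that
human data keep all probabilities away from zero. Its assertion about
$\theta(t)$ is~\cite[Lemma~1]{source}.

\begin{lemma}\label{lem:floor}
In the setting of Theorem~\ref{thm:main}, all entries of $\theta_e$, $y(t)$, and
$\theta(t)$ are at least $\floorth$ when $t\ge t_\kappa$.
\end{lemma}

\begin{proof}
Since $\tau_i\ge0$, equations~\eqref{eq:eq} and~\eqref{eq:target} show that
$\theta_{e,i}$ and $y_i(t)$ are at least
$(\mu\delta-\eta)/(1+\mu)=\floorth/\kappa$ for all $t\ge0$. Integrating
$\dot\theta_i\ge(1+\mu)(\floorth/\kappa-\theta_i)$ from $\theta_i(0)\ge0$ gives
$\theta_i(t)\ge(1-e^{-(1+\mu)t})\floorth/\kappa$, which is at least $\floorth$
for $t\ge t_\kappa$.
\end{proof}

The second bounds the sensitivity of $\tau$ above this floor.

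\begin{lemma}\label{lem:tau}
If all entries of $\theta,\vartheta\in\Delta^n$ are at least $\floorth>0$, then:
\[
\|\tau(\theta)-\tau(\vartheta)\|_1
\le\frac{4\,h(\theta,\vartheta)}{T\sqrt{\floorth}} .
\]
\end{lemma}

\begin{proof}
Put $s=2h(\theta,\vartheta)/\sqrt{\floorth}$. The mean value theorem gives, for
every $i$:
\[
|\log\theta_i-\log\vartheta_i|
=2\big|\log\sqrt{\theta_i}-\log\sqrt{\vartheta_i}\big|\le s .
\]
Replacing $\vartheta$ by $\theta$ thus multiplies the numerator and the
denominator of~\eqref{eq:tau} by factors in $[e^{-s/T},e^{s/T}]$. So
$p=\tau(\theta)$ and $q=\tau(\vartheta)$ satisfy $|\log(p_i/q_i)|\le2s/T$, and:
\[
\frac{|p_i-q_i|}{p_i+q_i}
=\tanh\Big(\frac12\Big|\log\frac{p_i}{q_i}\Big|\Big)\le\frac sT .
\]
Multiplying by $p_i+q_i$ and summing yields $\|p-q\|_1\le2s/T$.
\end{proof}

It remains to locate the target and apply convexity.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
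Let $t\ge t_\kappa$. Subtracting~\eqref{eq:eq} from the definition of $y$ gives
$(1+\mu)(y-\theta_e)=\tau(\theta)-\tau(\theta_e)+\varepsilon$, and
Lemma~\ref{lem:floor} gives $\sqrt{y_i}+\sqrt{\theta_{e,i}}\ge2\sqrt{\floorth}$.
Using $\|\cdot\|_2\le\|\cdot\|_1$ and then Lemma~\ref{lem:tau}, we find:
\begin{align*}
h(y,\theta_e)
&\le\frac{\|y-\theta_e\|_2}{2\sqrt{\floorth}}
\le\frac{\|\tau(\theta)-\tau(\theta_e)\|_1+\eta\sqrt n}{2(1+\mu)\sqrt{\floorth}}\\
&\le\frac{2\,h(\theta,\theta_e)}{T(1+\mu)\floorth}+\frac R2
\le\frac{h(\theta,\theta_e)+R}{2},
\end{align*}
where the last step is~\eqref{eq:threshold}. Now define:
\[
V(x)=h(x,\theta_e)^2=\sum_i\Big(x_i-2\sqrt{x_i\theta_{e,i}}+\theta_{e,i}\Big).
\]
Squaring the preceding estimate gives $V(y)\le\frac12(V(\theta)+R^2)$. On the
open positive orthant, which contains $\theta$ and $y$, the function $V$ is
smooth, and it is convex because the square root is concave. Therefore,
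by~\eqref{eq:target}:
\begin{align*}
\frac{d}{dt}V(\theta)
&=(1+\mu)\langle\nabla V(\theta),y-\theta\rangle\\
&\le(1+\mu)\big(V(y)-V(\theta)\big)
\le-\lambda\big(V(\theta)-R^2\big).
\end{align*}
Hence $e^{\lambda t}(V(\theta(t))-R^2)$ is nonincreasing on $[t_\kappa,\infty)$,
so:
\[
V(\theta(t))\le e^{-\lambda(t-t_\kappa)}V(\theta(t_\kappa))+R^2 .
\]
By~\eqref{eq:standard}, we have
$d_{\FR}(\theta(t),\theta_e)\le\frac\pi2\sqrt{V(\theta(t))}$ and
$V(\theta(t_\kappa))\le D_{\KL}(\theta(t_\kappa)\|\theta_e)$. Together with
$\sqrt{a+b}\le\sqrt a+\sqrt b$, these prove~\eqref{eq:main}.
\end{proof}

\section{Conclusion}

The Fisher-Rao guarantee of~\cite{source} follows from one geometric fact. With
enough human data, and after the waiting time $t_\kappa$, the Hellinger distance
from the target to the equilibrium is at most half that of the current model,
plus a term due to training error. Convexity turns this fact into exponential
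convergence to a ball. The resulting condition on the data ratio,
$\mu\ge(\eta+4/(T\kappa))/\delta$, is weaker than the earlier one and can be
checked without knowing the equilibrium.

\begin{thebibliography}{99}

\bibitem{shumailov}
I.~Shumailov, Z.~Shumaylov, Y.~Zhao, N.~Papernot, R.~Anderson, and Y.~Gal,
``AI models collapse when trained on recursively generated data,''
\emph{Nature}, vol.~631, pp.~755--759, 2024.

\bibitem{gerstgrasser}
M.~Gerstgrasser \emph{et al.}, ``Is model collapse inevitable? Breaking the
curse of recursion by accumulating real and synthetic data,''
arXiv:2404.01413, 2024.

\bibitem{seddik}
M.~E.~A. Seddik \emph{et al.}, ``How bad is training on synthetic data? A
statistical analysis of language model collapse,'' arXiv:2404.05090, 2024.

\bibitem{bakshi}
S.~Bakshi and S.~Chakraborty, ``From collapse to improvement: Statistical
perspectives on the evolutionary dynamics of iterative training on contaminated
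sources,'' arXiv:2602.10531, 2026.

\bibitem{turgeman}
R.~Turgeman and T.~Tirer, ``Model collapse is avoidable even as real data
vanishes: A sharp criterion for iterative Gaussian estimation,''
arXiv:2611.00259, 2026.

\bibitem{heat}
M.~Marchi, S.~Soatto, P.~Chaudhari, and P.~Tabuada, ``Heat death of generative
models in closed-loop learning,'' arXiv:2404.02325, 2024.

\bibitem{euclid}
B.~Gharesifard and P.~Tabuada, ``Preventing model collapse when training LLMs
with synthetic data,'' in \emph{Proc. IEEE Conference on Decision and Control},
2025.

\bibitem{source}
M.~Marchi, J.~P. Silvestre, B.~Gharesifard, and P.~Tabuada, ``Preventing model
collapse: A Fisher-Rao perspective on the dynamics of training with synthetic
data,'' arXiv:2609.18878, 2026.

\bibitem{fw}
M.~Frank and P.~Wolfe, ``An algorithm for quadratic programming,'' \emph{Naval
Research Logistics Quarterly}, vol.~3, pp.~95--110, 1956.

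\bibitem{hs}
J.~Hofbauer and S.~Sorin, ``Best response dynamics for continuous zero-sum
games,'' \emph{Discrete and Continuous Dynamical Systems, Series B}, vol.~6,
pp.~215--224, 2006.

\bibitem{mt}
F.~McSherry and K.~Talwar, ``Mechanism design via differential privacy,'' in
\emph{Proc. IEEE Symposium on Foundations of Computer Science}, pp.~94--103,
2007.

\bibitem{tsybakov}
A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
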